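\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{\Large Rigidity in Discrete Neural Network $\alpha$-Fractal Approximation:\\ Exceptional Functions and a Sharp Condition on the Widths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The discrete neural network $\alpha$-fractal function of Bhat, Khan and Mursaleen is built from two interpolating networks, of widths $N$ and $n$, and reduces to the first network when $\alpha=0$. This paper determines the continuous functions for which the best choice of $n$ and $\alpha$ improves the order of approximation of that network. For a continuously differentiable sigmoidal function, they form finitely many explicit finite-dimensional families. For every other nonconstant continuous function, the error is not of smaller order than the modulus of continuity along any sequence of widths with $\limsup N_{k+1}/N_k<2$. The constant $2$ is sharp. For the ramp function, which covers Barnsley's affine fractal interpolation, the second modulus of smoothness can be beaten as $N\to\infty$ only for $x^2$ and $|x-\frac12|$, up to constant factors and affine terms. No smoothness of the target function is assumed.
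\end{abstract}

\section{Introduction}

Once an approximation process is known to converge, one asks whether its error estimate can be improved, and for which functions. For linear processes this is the subject of saturation theory \cite{DL}. For fractal interpolation the question is nonlinear, because the method has free scaling factors that can be fitted to the target.

Barnsley \cite{Ba} introduced fractal interpolation functions (FIFs), and Navascu\'es \cite{Na} developed the $\alpha$-fractal functions attached to a given continuous function. On the side of neural networks, Costarelli \cite{Co} studied interpolation operators activated by the ramp function, and Qian and Yu \cite{QY} treated a general class of sigmoidal functions. Bhat, Khan and Mursaleen \cite{BKM} combined the two subjects. In Section~5 of their paper, one Qian--Yu network serves as the height function and another as the base function. The resulting FIF $f^\alpha_{n,N}$ uses only finitely many values of $f\in C[0,1]$, and they prove
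\[
\|f-f^\alpha_{n,N}\|_\infty\le \frac{|\alpha|_\infty}{1-|\alpha|_\infty}\,\omega\Big(f,\frac1n\Big)+\frac{1}{1-|\alpha|_\infty}\,\omega\Big(f,\frac1N\Big).
\]
This bound is smallest at $\alpha=0$, where the FIF is the network of width $N$. This leads to the question of the present paper. \emph{If $n$ and $\alpha$ are chosen optimally for each $N$, for which $f$ does the FIF have an error of smaller order than the network alone?}

Several earlier works bear on this question. The collage theorem of Barnsley et al.\ \cite{BEHL} and the reverse inequality of Vrscay and Saupe \cite{VS} compare the error of a fractal approximant with its one-step residual. N'guessan \cite{Ng} reports numerical gains from adding trainable fractal terms to spline networks. The closest rigidity theorem is due to Bandt and Kravchenko \cite{BK}, who proved that segments and parabolic arcs are the only $C^2$ self-affine curves in the plane. Recently, Huang and Zhang \cite{HZ} showed that a $C^3$ function which is a geometrically weighted sum of iterates of a piecewise linear map has degree at most two. Both theorems assume smoothness and one exact functional equation. We assume only continuity and an asymptotic error estimate, and obtain rigidity by comparing different widths.

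Section~\ref{sec:smooth} answers the question for $C^1$ sigmoidal functions (Theorem~\ref{thm:iff}). The necessary condition holds for all Lipschitz sigmoidal functions other than the ramp, and for sparse sequences of widths (Theorem~\ref{thm:main}). Section~\ref{sec:ramp} settles the ramp (Theorem~\ref{thm:ramp}). Both sections rest on a compactness result proved in Section~\ref{sec:blow}. The idea of comparing several uniform partitions comes from the inverse theorems for splines \cite[Chapter 12]{DL}. Other borrowed ideas are credited where they are used.

We recall the sigmoidal functions of \cite{QY}.

\begin{definition}
For $m>0$, the class $\mathcal A(m)$ consists of the nondecreasing functions $\rho:\R\to\R$ that equal $0$ on $(-\infty,-m]$ and $1$ on $[m,\infty)$. We put
\[
\xi(x)=\rho(x+m)-\rho(x-m),\qquad \sigma(x)=\rho(2mx-m),
\]
and call $\rho$ the \emph{ramp} if $\sigma(x)=x$ on $[0,1]$.
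\end{definition}

Throughout, $\rho\in\mathcal A(m)$ is fixed and Lipschitz, and $\ell\ge1$ is the Lipschitz constant of $\sigma$.

\section{Discrete fractal interpolation}

We work on $[0,1]$ and write $\|\cdot\|$ for the supremum norm. The modulus of continuity is $\omega=\omega_1$, and $\omega_2(g,t)$ is the supremum of $|g(x)-2g(x+h)+g(x+2h)|$ over $0<h\le t$ and all permitted $x$. We set
\[
r=2\ \text{ if $\rho$ is the ramp},\qquad r=1\ \text{ otherwise},\qquad \Omega(t)=\omega_r(f,t).
\]
Let $\Pi$ be the space of polynomials of degree less than $r$. If $f\in C[0,1]\setminus\Pi$, then $\Omega$ is positive, continuous and nondecreasing, $\Omega(0+)=0$, and $\Omega(2t)\le4\Omega(t)$.

The network of width $N$ is $S_Nf(x)=\sum_{k=0}^Nf(k/N)\,\xi(2m(Nx-k))$. With $x_i=i/N$ and $L_i(x)=(i-1+x)/N$, it satisfies
\begin{equation}\label{eq:S}
S_Nf(L_ix)=f(x_{i-1})+\big(f(x_i)-f(x_{i-1})\big)\sigma(x),\qquad x\in[0,1],\quad i=1,\dots,N.
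\end{equation}
In particular $S_N$ reproduces $\Pi$. We write $e_N=f-S_Nf$.

Let $N\ge2$, $n\ge1$ and $\alpha\in\R^N$ with $a=|\alpha|_\infty=\max_i|\alpha_i|<1$. For continuous $g$ with $g(0)=g(1)=0$, define $Ag$ by $(Ag)(L_ix)=\alpha_ig(x)$. The operator $A$ has norm $a$. The function $F=f^\alpha_{n,N}$ of \cite{BKM} is the unique continuous function that agrees with $f$ at $0$ and $1$ and satisfies
\begin{equation}\label{eq:F}
F=S_Nf+A(F-S_nf).
\end{equation}

\begin{definition}
The \emph{optimal fractal error} of $f$ at width $N$ is
\[
\E_N(f)=\inf\big\{\|f-f^\alpha_{n,N}\|:\ n\ge1,\ |\alpha|_\infty<1\big\}.
\]
We also put $\cR=\{c\,e_n:\ c\in\R,\ n\ge1\}$.
\end{definition}

The width $n$ may be arbitrarily larger than $N$, and the scaling factors may approach $\pm1$.

\begin{lemma}\label{lem:basic}
Let $f\in C[0,1]$.
\begin{enumerate}
\item[(i)] We have $\E_N(f)\le\|e_N\|\le\min\{\omega(f,1/N),\Omega(1/N)\}$.
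\item[(ii)] The Lipschitz constant of $S_Nf$ is at most $\ell N\omega(f,1/N)$. Moreover, $\omega_r(S_Nf,\delta/N)\le2\ell\delta\,\Omega(1/N)$ for $0<\delta\le1$.
\item[(iii)] If $g(0)=g(1)=0$, then $a^k\omega(g,t)\le\omega(A^kg,tN^{-k})\le2a^k\omega(g,t)$ for $k\ge0$ and $t>0$.
\item[(iv)] We have $\frac12\|e_N-Ae_n\|\le\|f-f^\alpha_{n,N}\|\le(1-a)^{-1}\|e_N-Ae_n\|$.
\item[(v)] The set $\cR$ is closed in $C[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first inequality in (i) follows by taking $\alpha=0$. The assertions of (i) and (ii) about $\omega_1$ follow from (\ref{eq:S}). Let $r=2$. If $|e_N|$ attains its maximum at distance $h$ from the nearest node, the second difference of $f$ with step $h$ centred at that point has absolute value at least $\|e_N\|$. The slope of $S_Nf$ jumps by at most $N\Omega(1/N)$ at each node, and an open interval of length $2\delta/N$ contains at most two nodes. This proves (i) and (ii).

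On each of $N^k$ equal subintervals, $A^kg$ is a compressed multiple of $g$, and the largest factor has absolute value $a^k$. Since $A^kg$ vanishes at the ends of these subintervals, (iii) follows. Equation (\ref{eq:F}) gives $(I-A)(f-F)=e_N-Ae_n$. This yields (iv), which is the pair of collage inequalities \cite{BEHL,VS}.

Finally, let $c_ke_{n_k}\to\psi$. If $(n_k)$ has a constant subsequence, then $\psi\in\cR$. Otherwise $n_k\to\infty$, and $\psi=0$ because $e_{n_k}$ vanishes at all multiples of $1/n_k$.
\end{proof}

\section{Rescaled limits of the target function}\label{sec:blow}

In this section we magnify $f$ so that an approximate relation becomes an exact one. We assume the following.
\begin{quote}
(H) $f\in C[0,1]\setminus\Pi$, and there is a set $\cN=\{N_1<N_2<\cdots\}$ with $\limsup N_{k+1}/N_k<2$ such that $\E_N(f)=o(\Omega(1/N))$ as $N\to\infty$ in $\cN$.
\end{quote}
For each $N\in\cN$ we fix $n$ and $\alpha$, depending on $N$, such that $F=f^\alpha_{n,N}$ satisfies
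\begin{equation}\label{eq:eta}
\eta:=\|f-F\|=o(\Omega(1/N)),\qquad\text{and hence}\qquad \|e_N-Ae_n\|\le2\eta.
\end{equation}

\begin{definition}
A sequence of positive numbers $t_k\to0$ is \emph{regular} if
\[
\lim_{\delta\to0}\ \limsup_{k\to\infty}\frac{\Omega(\delta t_k)}{\Omega(t_k)}=0.
\]
\end{definition}

A continuous function need not have a regular sequence, as $\Omega(t)\sim1/\log(1/t)$ shows. We prove that (H) forces one to exist, using an elementary lemma.

\begin{lemma}\label{lem:seq}
There do not exist a strictly increasing unbounded sequence $(u_j)$ of positive numbers and integers $p=p(j)\to\infty$ such that, for each fixed $l\ge1$ and all sufficiently large $j$,
\begin{equation}\label{eq:seq}
u_{j+l-2}<u_j+u_{p+l}<u_{j+l+1},\qquad u_{j+l}\le(l+4)u_j.
\end{equation}
\end{lemma}

\begin{proof}
Suppose they exist. For fixed $l$ and large $j$,
\[
u_{j+l}-u_j<u_{p+l+2}\le(l+5)u_{p+1}<(l+5)(u_{j+2}-u_j).
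\]
Replacing $(j,l)$ by $(j-2i,2i+1)$ gives $u_{j+1}-u_j<(2i+6)(u_{j-2i+2}-u_{j-2i})$. Therefore, for each fixed $I$ and large $j$,
\[
(u_{j+1}-u_j)\sum_{i=1}^I\frac1{2i+6}<u_j .
\]
The harmonic series diverges, so $u_{j+1}/u_j\to1$. Now (\ref{eq:seq}) gives, for large $j$,
\[
u_{j+4}-u_j<u_{p+6}\le\tfrac32u_{p+1}<\tfrac32(u_{j+2}-u_j).
\]
Thus $u_{j+4}-u_{j+2}<\frac12(u_{j+2}-u_j)$, so $(u_j)$ is bounded. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop:regular}
Under \textup{(H)} there is a regular sequence.
\end{proposition}

\begin{proof}
Suppose there is none. Constants below may depend on $f$, $\rho$ and $\cN$.

\emph{Step 1: the modulus decays slowly.} By Lemma~\ref{lem:basic}(ii),
\[
\Omega(\delta/N)\le4\|e_N\|+2\ell\delta\,\Omega(1/N).
\]
No subsequence of $(1/N)$ is regular, so there is $c>0$ with $\|e_N\|\ge c\,\Omega(1/N)$ for large $N$.

Next, $n\to\infty$ as $N\to\infty$ in $\cN$. Otherwise $n$ is constant along a subsequence. There (\ref{eq:eta}) gives $e_n\ne0$ and $a\|e_n\|\le2\Omega(1/N)$, while
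\[
\Omega(\delta/N)\le2\ell\delta\,\Omega(1/N)+4a\,\omega(e_n,\delta)+8\eta.
\]
That subsequence of $(1/N)$ would be regular.

The function $Ae_n$ vanishes at the multiples of $\tau=1/(nN)$, so $\|S_{nN}e_N\|\le2\eta$. Applying Lemma~\ref{lem:basic}(i) to $e_N$ with width $nN$, we get
\[
c\,\Omega(1/N)\le\|e_N\|\le2\eta+\Omega(\tau)+\frac{2\ell}{n}\Omega(1/N).
\]
Consequently
\begin{equation}\label{eq:plateau}
\Omega(\tau)\ge\tfrac c2\,\Omega(1/N)\qquad\text{for large }N\in\cN.
\end{equation}
For small $t$ the interval $[1/t,2/t]$ meets $\cN$. Hence $\liminf_{t\to0}\Omega(\delta t)/\Omega(t)\ge c/8$ for every $\delta\in(0,1)$. Fixing one $\delta$ with $\sqrt\delta<c/8$ and iterating, we find $c_1>0$ such that
\begin{equation}\label{eq:slow}
\Omega(\delta t)\ge c_1\sqrt\delta\,\Omega(t),\qquad 0<\delta,t\le1.
\end{equation}

Write $\omega(t)=\omega(f,t)$. Marchaud's inequality \cite[Chapter 2, \S8]{DL} states that
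\[
\omega(t)\le Ct\Big(\|f\|+\int_t^1\omega_2(f,s)s^{-2}\,ds\Big),\qquad 0<t\le1.
\]
Together with (\ref{eq:slow}) and $\omega_2\le2\omega_1$, it shows that $\Omega\asymp\omega$ on $(0,1]$ also when $r=2$. We may therefore use (\ref{eq:eta}), (\ref{eq:plateau}) and (\ref{eq:slow}) with $\omega$ in place of $\Omega$, after changing the constants.

\emph{Step 2: two scaling relations.} For $t\le1/M$, Lemma~\ref{lem:basic}(ii) and (\ref{eq:slow}) give
\[
|\omega(e_M,t)-\omega(t)|\le\ell Mt\,\omega(1/M)\le C\sqrt{Mt}\;\omega(t).
\]
So $\omega(e_M,t)\asymp\omega(t)$ when $Mt$ is at most a small constant. For larger $t$ we use monotonicity, (\ref{eq:slow}) and $\|e_M\|\le\omega(1/M)$. This gives
\begin{equation}\label{eq:star}
\omega(e_M,t)\asymp\omega(\min\{t,1/M\}),\qquad M\ge1,\quad t>0.
\end{equation}

For nonnegative quantities, write $X\approx Y$ if $C^{-1}Y-o(1)\le X\le CY+o(1)$ as $N\to\infty$ in $\cN$, uniformly in all other variables. By (\ref{eq:star}), (\ref{eq:eta}) and Lemma~\ref{lem:basic}(iii), for $0<t\le1$,
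\[
\frac{\omega(t/N)}{\omega(1/N)}\approx\frac{\omega(Ae_n,t/N)}{\omega(1/N)}\approx\frac{a\,\omega(\min\{t,1/n\})}{\omega(1/N)}.
\]
Taking $t=1$ shows that $a\,\omega(1/n)\asymp\omega(1/N)$. Hence
\begin{equation}\label{eq:R1}
\frac{\omega(t/N)}{\omega(1/N)}\approx\frac{\omega(t)}{\omega(1/n)},\qquad 0<t\le1/n.
\end{equation}

Put $H=F-S_Nf$ and $v=S_Nf-S_nf$. Then $\|H-e_N\|=\eta$, and (\ref{eq:F}) gives
\[
H=\sum_{j=1}^kA^jv+A^kH,\qquad k\ge0.
\]
Since $a\,\omega(1/n)\asymp\omega(1/N)$, the Lipschitz constant of $A^jv$, $j\ge1$, is at most $CN^j(n+N)\omega(1/N)$. The modulus of continuity of the sum at $\tau N^{-k}$ is therefore at most $2C(1/n+1/N)\omega(1/N)$. Using (\ref{eq:star}), Lemma~\ref{lem:basic}(iii) and (\ref{eq:plateau}), we obtain
\begin{equation}\label{eq:R2}
\frac{\omega(\tau N^{-k})}{\omega(1/N)}\approx\frac{\omega(H,\tau N^{-k})}{\omega(1/N)}\approx\frac{a^k\omega(H,\tau)}{\omega(1/N)}\approx a^k,\qquad k\ge0.
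\end{equation}

\emph{Step 3: the two relations are incompatible.} Let $C\ge1$ be a constant valid for (\ref{eq:R1}) and for the outer members of (\ref{eq:R2}), and fix $K>2C$. Put $w(u)=\omega(e^{-u})$. For large $j$ choose $u_j>0$ with $w(u_j)=K^{-j}$. This sequence is strictly increasing and unbounded.

Choose $N\in\cN$ with $u_j-\log2\le\log N\le u_j$, and put $S=\log N$ and $s=\log n$. For $u\ge0$ we have $w(u_j+u)\le w(S+u)\le2w(u_j+u)$. Thus, with constant $2C<K$,
\begin{equation}\label{eq:log}
K^jw(u_j+u)\approx\frac{w(u)}{w(s)}\quad(u\ge s),\qquad K^jw\big(s+(k+1)S\big)\approx a^k\quad(k\ge0).
\end{equation}

Define $p=p(j)$ by $u_p\le s<u_{p+1}$, so that $p\to\infty$. Fix $l\ge1$. The ratio $w(u_{p+l})/w(s)$ lies in $[K^{-l},K^{1-l}]$. Hence, for large $j$,
\[
K^{-l-1}<K^jw(u_j+u_{p+l})<K^{2-l}.
\]
This gives the first part of (\ref{eq:seq}).

Let $k\ge0$ be the least integer with $s+(k+1)S\ge u_{j+2}$. By (\ref{eq:log}), $a^k<K^{-1}$ for large $j$. In particular $k\ge1$, so $s+kS<u_{j+2}$. Applying (\ref{eq:log}) with $(l+3)k$ in place of $k$ gives
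\[
K^jw\big(s+((l+3)k+1)S\big)<K^{-l-2}
\]
for large $j$. Therefore
\[
u_{j+2+l}<s+((l+3)k+1)S\le(l+4)(s+kS)<(l+4)u_{j+2}.
\]
This is the second part of (\ref{eq:seq}), and Lemma~\ref{lem:seq} gives a contradiction.
\end{proof}

A \emph{grid} of mesh $h>0$ is a set $\Gamma=\theta+h\Z$. Its \emph{cells} are the intervals $[z,z+h]\subset(0,2)$ with $z\in\Gamma$. Convergence of grids means convergence of $h$ and of suitable $\theta$.

\begin{definition}
A grid is \emph{admissible} for $G\in C[0,2]$ if there are $\psi\in\cR$ and real numbers $c_z$ such that on every cell
\begin{equation}\label{eq:adm}
G(z+hx)=G(z)+\big(G(z+h)-G(z)\big)\sigma(x)+c_z\psi(x),\qquad x\in[0,1].
\end{equation}
We call $c_z\psi$ the \emph{residual} of $G$ on that cell.
\end{definition}

\begin{proposition}\label{prop:blow}
Under \textup{(H)} there are $G\in C[0,2]\setminus\Pi$ and intervals $[b_k,b_k+2t_k]\subset[0,1]$, with $t_k\to0$, having the following property. If $M_k\in\cN$ and $M_kt_k$ stays in a compact subset of $(0,\infty)$, then the grids $t_k^{-1}(M_k^{-1}\Z-b_k)$ have a convergent subsequence, and every subsequential limit is admissible for $G$.
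\end{proposition}

\begin{proof}
Take a regular sequence $(t_k)$. Choose $[b_k,b_k+2t_k]$ to contain the points of an $r$-th difference that attains $\Omega(t_k)$. Put
\[
G_k(y)=\frac{f(b_k+t_ky)-P_k(y)}{\Omega(t_k)},\qquad y\in[0,2],
\]
where $P_k\in\Pi$ makes $G_k(0)=0$, and also $G_k(2)=0$ if $r=2$. Then
\[
\|G_k\|\le2,\qquad \omega_r(G_k,1)=1,\qquad \omega_r(G_k,\delta)\le\Omega(\delta t_k)/\Omega(t_k).
\]
The function $G_k$ is within $\omega_r(G_k,2/M)$ of its polygonal interpolant with $M$ equal pieces. For fixed $M$ these interpolants form a bounded set in a finite-dimensional space. By regularity, $(G_k)$ is totally bounded. After passing to a subsequence, $G_k\to G$ uniformly, and $\omega_r(G,1)=1$ shows that $G\notin\Pi$.

The grids in the statement clearly have a convergent subsequence. On a cell of a limit grid, the function $G(z+hx)-G(z)-(G(z+h)-G(z))\sigma(x)$ is a uniform limit of functions $e_{M_k}\circ L_{i_k}/\Omega(t_k)$. Since $\Omega(1/M_k)=O(\Omega(t_k))$, (\ref{eq:eta}) shows that it is also a uniform limit of multiples of $e_{n(M_k)}$. By Lemma~\ref{lem:basic}(v) it belongs to $\cR$. The sequence $e_{n(M_k)}$ is the same for all cells, so the functions obtained from any two cells are linearly dependent. This proves (\ref{eq:adm}).
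\end{proof}

\section{Rigidity of neural network $\alpha$-fractal approximation}\label{sec:smooth}

In this section $\rho$ is not the ramp, so $r=1$. We first show that (\ref{eq:adm}), on sufficiently many grids, forces a nonzero derivative somewhere. Steps~1 and~2 of the proof are in the spirit of de Bruijn's theorem on number systems \cite{dB} and the periodicity theorem of Fine and Wilf \cite{FW}.

Write $T_tg=g(\cdot+t)$. We use a standard observation from the theory of translation invariant spaces (compare \cite{AK}):
\begin{quote}
(T) If, on an open interval, $T_tD$ is a multiple of the distribution $D$ for a sequence of nonzero $t\to0$, then $D=Ce^{\mu y}$ on that interval.
\end{quote}
Indeed, the difference quotients lie in the closed space $\mathbb CD$, and so does their limit $D'$.

\begin{proposition}\label{prop:deriv}
Let $G\in C[0,2]$ be nonconstant. Suppose that the grids $\Gamma_j=\theta_j+h_j\Z$ are admissible for $G$, with $h_j\to0$ and $1<h_j/h_{j+1}<2$. Then $G$ has a finite nonzero derivative at some point of $(0,2)$.
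\end{proposition}

\begin{proof}
Suppose not. A Lipschitz function is the integral of its derivative, so $G$ is constant on every interval on which it is Lipschitz. We shall use (\ref{eq:adm}), but not the condition $\psi\in\cR$.

\emph{Step 1: there is an open interval $U\subset(0,2)$ such that $G$ is Lipschitz on no subinterval of $U$.} If $G$ is constant on no interval, take $U=(0,2)$. Otherwise some maximal interval of constancy has an endpoint $v\in(0,2)$. We may assume that $v$ is its right endpoint, because reflection preserves (\ref{eq:adm}), with $\sigma(x)$ replaced by $1-\sigma(1-x)$.

Let $P$ be the set of $y$ such that $G$ is Lipschitz on no interval $[v+y,v+y+\varepsilon]$. Then $0\in P$, and $P$ misses an interval $[-g,0)$. Also, $P$ contains arbitrarily small positive numbers. Otherwise $G$ would have right derivative zero throughout some $(v,v+\varepsilon)$ and would be constant there.

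Consider an admissible grid with small mesh $h$, and let $v+z$ be its point with $z\le0<z+h$. Since $\sigma$ is Lipschitz, (\ref{eq:adm}) shows that each set $P\cap[z+ih,z+(i+1)h)$, $i=1,2$, is either empty or equal to $ih+Q$, where $Q=P\cap[z,z+h)$. Here $0\in Q\subset[0,z+h)$. It follows that
\begin{equation}\label{eq:greedy}
P\cap[h,2h)\ne\emptyset\quad\Longrightarrow\quad P\cap[h,2h)=h+\big(P\cap[0,h)\big)\ \text{ and }\ h\in P.
\end{equation}
A small positive element of $P$ lies in $[h_{j_0},2h_{j_0})$ for some large $j_0$. Since $h_j\in[h_{j+1},2h_{j+1})$, induction shows that (\ref{eq:greedy}) applies to every $h_j$ with $j\ge j_0$. Put
\[
d_j=\sup_{0\le y<h_j}\operatorname{dist}\big(y,P\cap[0,y]\big).
\]
By (\ref{eq:greedy}) and $h_j<2h_{j+1}$, we have $d_j\le d_{j+1}$ for $j\ge j_0$. As $d_j\le h_j\to0$, we get $d_{j_0}=0$. Thus $U=(v,v+h_{j_0})$ has the required property.

\emph{Step 2: the coefficients $c_z$ form geometric progressions.} For $y,y'\in U$ write $y\sim y'$ if $G(y'+\cdot)-qG(y+\cdot)$ is Lipschitz near $0$ for some real $q\ne0$. This is an equivalence relation, and the multiplier $q$ is unique by Step~1. Every cell in $U$ has $c_z\ne0$. Hence, whenever the cells involved lie in $U$,
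\begin{equation}\label{eq:move}
y\notin\Gamma_j\quad\Longrightarrow\quad y\sim y+h_j\ \text{ and }\ y\sim y-h_j.
\end{equation}

Choose $k$ and an open cell $B$ of $\Gamma_k$ at distance more than $5h_k$ from $\R\setminus U$. Call $y\in B$ \emph{$j$-good} if $y\sim y+h_j$ or $y\sim y-h_j$. All points of $B$ are $k$-good. Suppose that all are $j$-good for some $j\ge k$. We claim that
\begin{equation}\label{eq:claim}
y\in B,\quad |y'-y|=h_{j+1},\quad y'\notin\Gamma_j\quad\Longrightarrow\quad y\sim y'.
\end{equation}
If $y\notin\Gamma_{j+1}$, this is (\ref{eq:move}). Otherwise choose $\varepsilon=\pm1$ with $y\sim y+\varepsilon h_j$. Since $h_j/h_{j+1}$ is not an integer, $y+\varepsilon h_j\notin\Gamma_{j+1}$. Then (\ref{eq:move}) gives
\[
y\sim y+\varepsilon h_j\sim y'+\varepsilon h_j\sim y',
\]
which proves the claim.

Because $h_j<2h_{j+1}<2h_j$, the points $y\pm h_{j+1}$ cannot both lie in $\Gamma_j$. So all points of $B$ are $(j+1)$-good, and (\ref{eq:claim}) holds for every $j\ge k$. Two points of $B$ at distance $h_{j+1}$ cannot both lie in $\Gamma_j$ either, so they are equivalent.

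The multiplier is locally constant, by uniqueness. Thus for each $j>k$ there is $q_j\ne0$ such that
\[
s_j=T_{h_j}G-q_jG\quad\text{is locally Lipschitz on }B\cap(B-h_j).
\]
The function $\psi$ of $\Gamma_j$ is not Lipschitz. Therefore (\ref{eq:adm}) gives
\begin{equation}\label{eq:geom}
c_{z+h_j}=q_jc_z\qquad\text{for adjacent cells of $\Gamma_j$ contained in $B$.}
\end{equation}

\emph{Step 3: a Fourier coefficient of $\sigma'$ gives a contradiction.} Let $B'$ be the open middle third of $B$, and consider only indices $j$ with $h_j<|B'|/3$. Since $\rho$ is not the ramp, there is an integer $\nu\ne0$ with
\[
\kappa=\int_0^1e^{-2\pi i\nu x}\sigma'(x)\,dx\ne0.
\]
Put $\chi_l(y)=\exp(-2\pi i\nu(y-\theta_l)/h_l)$. By diagonal selection, let $l\to\infty$ along a subsequence on which $\exp(2\pi i\nu h_j/h_l)\to\zeta_j$ for every $j$.

Fix $t\in(0,|B'|/3)$ and put $m_l=\lfloor t/h_l\rfloor$. Let $(\beta_l,\gamma_l)$ be a real unit vector proportional to $(1,q_l^{m_l})$. Along a further subsequence it tends to a unit vector $(\beta,\gamma)$, which depends on $t$ but not on $j$. Then, uniformly on $B\cap(B-t)$,
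\[
W_l=\beta_lT_{m_lh_l}G-\gamma_lG\ \longrightarrow\ W=\beta T_tG-\gamma G.
\]
By (\ref{eq:geom}) the residuals cancel. So on each cell of $\Gamma_l$ in $B\cap(B-t)$,
\[
W_l(z+h_lx)=W_l(z)+\Delta_z\sigma(x),\qquad |\Delta_z|\le2\omega(G,h_l).
\]
For a test function $\varphi$ on $B\cap(B-t)$ and large $l$, the definition of $\kappa$ gives
\[
\int(\chi_l-\kappa)W_l'\varphi=\sum_z\Delta_z\int_0^1\big(e^{-2\pi i\nu x}-\kappa\big)\sigma'(x)\big(\varphi(z+h_lx)-\varphi(z)\big)\,dx=O\big(\omega(G,h_l)\big).
\]
Hence $\chi_lW_l'\to\kappa W'$ as distributions. Consequently, on $B'$,
\[
\chi_l\,(T_{h_j}-q_j)W_l'\ \longrightarrow\ \kappa\,(\zeta_jT_{h_j}-q_j)W'.
\]
On the other hand, $(T_{h_j}-q_j)W_l'=(\beta_lT_{m_lh_l}-\gamma_l)s_j'$ converges in $L^1(B')$, because $s_j'$ is locally bounded. By the Riemann--Lebesgue lemma, its product with $\chi_l$ tends to zero as a distribution. We conclude that
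\begin{equation}\label{eq:D}
(\beta T_t-\gamma)D_j=0\ \text{ on }B',\qquad\text{where }D_j=(\zeta_jT_{h_j}-q_j)G'.
\end{equation}

If $D_j\ne0$ on $B'$, then $\beta\ne0$ for every $t$, and (T) gives $D_j=C_je^{\mu y}$ on $B'$. Here $e^{\mu t}=\gamma/\beta$ for all small $t>0$, so $\mu$ is real and independent of $j$. Allowing $C_j=0$, we therefore have $D_j=C_je^{\mu y}$ on $B'$ for all $j$. Now
\[
D_j-\zeta_js_j'=(\zeta_j-1)q_jG'.
\]
The left side is bounded on $B'$, and $G$ is not Lipschitz there. Hence $\zeta_j=1$ and $s_j'=C_je^{\mu y}$ on $B'$.

On a cell of $\Gamma_j$ in $B'$, the function $s_j(z+h_jx)$ is a combination of $1$ and $\sigma(x)$. So if $C_j\ne0$, then $\sigma'(x)$ is a multiple of $e^{\mu h_jx}$. If this held for two indices, then $\mu=0$ and $\rho$ would be the ramp. Thus $T_{h_j}G'=q_jG'$ on $B'$ for all large $j$. By (T), $G$ is smooth on $B'$, which contradicts Step~1.
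\end{proof}

\begin{definition}
A function $f\in C[0,1]$ is \emph{exceptional} if, for some $n\ge1$ and $c\ne0$,
\begin{equation}\label{eq:exc}
f(x)=S_nf(x)+c\,\big(x-\sigma(x)\big),\qquad x\in[0,1].
\end{equation}
\end{definition}

These functions are easily listed. Equation (\ref{eq:exc}) forces $\sigma(k/n)=k/n$ for $k=0,\dots,n$. This holds for $n=1$, and for only finitely many $n$ because $\rho$ is not the ramp. For each such $n$, the solutions are the sums of an arbitrary element of the range of $S_n$ and a nonzero multiple of $x-\sigma(x)$. In particular, exceptional functions are Lipschitz.

\begin{theorem}\label{thm:main}
Let $\rho\in\mathcal A(m)$ be Lipschitz and not the ramp, and let $f\in C[0,1]$ be nonconstant.
\begin{enumerate}
\item[(i)] If $\E_{N_k}(f)=o(\omega(f,1/N_k))$ along a strictly increasing sequence with $\limsup N_{k+1}/N_k<2$, then $f$ is exceptional.
\item[(ii)] If $f$ is not exceptional and $1<\lambda<2$, then there are $c>0$ and infinitely many integers $M$ such that
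\[
c\,\omega(f,1/N)\le\E_N(f)\le\|f-S_Nf\|\le\omega(f,1/N)\qquad\text{for all }M\le N\le\lambda M.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Hypothesis (H) holds. Let $G$ and $t_k$ be given by Proposition~\ref{prop:blow}. Put $\lambda_0=\limsup N_{k+1}/N_k$ and fix $\lambda_1\in(\lambda_0,2)$. Given $h>0$, take $M_k$ to be the least element of $\cN$ that is at least $1/(ht_k)$. This produces an admissible grid with mesh in $[h/\lambda_0,h]$. We can therefore choose admissible grids successively with
\[
h_j/\lambda_1\le h_{j+1}\le h_j\lambda_0/\lambda_1.
\]
By Proposition~\ref{prop:deriv}, $G'(y)\ne0$ for some $y\in(0,2)$. The residual on a cell of $\Gamma_j$ containing $y$, divided by $h_j$, tends uniformly to $G'(y)(x-\sigma(x))$. Since $\cR$ is closed, the nonzero function $x-\sigma(x)$ is a multiple of some $e_n$. This is (\ref{eq:exc}).

(ii) Only the first inequality needs proof. If the assertion failed, the minimum of $\E_N(f)/\omega(f,1/N)$ over $M\le N\le\lambda M$ would tend to $0$ as $M\to\infty$. Choosing $N_{k+1}$ to be a minimizer for $M=N_k+1$ would contradict (i).
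\end{proof}

For continuously differentiable sigmoidal functions the converse holds as well.

\begin{theorem}\label{thm:iff}
Let $\rho\in\mathcal A(m)\cap C^1(\R)$, and let $f\in C[0,1]$ be nonconstant. The following are equivalent, where $N\to\infty$:
\begin{enumerate}
\item[(i)] $f$ is exceptional;
\item[(ii)] $\E_N(f)=o(1/N)$;
\item[(iii)] $\E_N(f)=o(\|f-S_Nf\|)$;
\item[(iv)] $\E_N(f)=o(\omega(f,1/N))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Such a $\rho$ is Lipschitz and is not the ramp. Both (ii) and (iii) imply (iv), since $\omega(f,1/N)\ge\omega(f,1)/N$ and $\omega(f,1/N)\ge\|e_N\|$. Theorem~\ref{thm:main} shows that (iv) implies (i).

Assume (\ref{eq:exc}). Then $f\in C^1[0,1]$. Take the same $n$ and put $\alpha_i=(f(x_i)-f(x_{i-1}))/c$, so that $|\alpha|_\infty\to0$. The sigmoidal function now cancels:
\[
(e_N-Ae_n)(L_ix)=f(L_ix)-f(x_{i-1})-\big(f(x_i)-f(x_{i-1})\big)x.
\]
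The right side is the error of linear interpolation. By Lemma~\ref{lem:basic}(iv), for large $N$,
\begin{equation}\label{eq:second}
\E_N(f)\le2\,\omega_2(f,1/N)=o(1/N).
\end{equation}
Also, (\ref{eq:S}) gives $N\|e_N\|\to\|f'\|\max_{[0,1]}|x-\sigma(x)|>0$. This proves (ii) and (iii).
\end{proof}

\subsection{Examples and sharpness}

\begin{example}
The experiments of \cite{BKM} use the $C^2$ sigmoidal function with $\sigma(x)=10x^3-15x^4+6x^5$ on $[0,1]$. There
\[
\sigma(x)-x=x(x-1)(2x-1)(3x^2-3x-1),
\]
whose only zeros in $[0,1]$ are $0$, $\frac12$ and $1$. Hence $n\in\{1,2\}$, and the exceptional functions are
\[
p_0+p_1\sigma(x)+cx\qquad\text{and}\qquad p_0+p_1\sigma(2x)+p_2\sigma(2x-1)+c\,\big(x-\sigma(x)\big),
\]
with real $p_0,p_1,p_2$ and $c\ne0$. For these, (\ref{eq:second}) improves the exact order $N^{-1}$ of the network to $O(N^{-2})$. The two targets used in \cite{BKM}, namely $2\sin 2x$ and the Weierstrass function, are not on this list. Theorem~\ref{thm:main}(ii) therefore applies to their discrete FIFs.
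\end{example}

\begin{example}[The constant $2$ is sharp]
Let $0<p<1$ with $p\ne\frac12$. Salem's singular function \cite{Sa} is the continuous solution of
\[
f(x/2)=pf(x),\qquad f((1+x)/2)=p+(1-p)f(x).
\]
It is not Lipschitz, so it is not exceptional. For $N=2^k$, iteration gives $f(L_ix)=f(x_{i-1})+\alpha_if(x)$ with $\alpha_i=f(x_i)-f(x_{i-1})\in(0,1)$. Since $e_1=f-\sigma$, we have $e_N=Ae_1$. Thus $\E_{2^k}(f)=0$ for all $k\ge1$ and every $\rho$. Both parts of Theorem~\ref{thm:main} fail when the ratio $2$ is allowed.
\end{example}

\begin{example}[Gains on long blocks of widths]
A nonexceptional function can still gain on arbitrarily long blocks. Let
\[
f=\sum_{i\ge4}\frac{g_i}{i!},\qquad g_{2k}=\varphi_k,\qquad g_{2k+1}=\varphi_k(M_k\,\cdot).
\]
Here $\varphi_k:[0,\infty)\to[0,1]$ is continuous, has maximum $1$ and support in $(0,1/n_k)$, and satisfies $|\varphi_k(\theta x)-\varphi_k(x)|\le1/k$ for $1/k\le\theta\le1$. A sufficiently wide tent in the variable $\log x$ has these properties.

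Choose $n_k\ge k$, then $\varphi_k$, then $M_k\ge(2k+2)!$, successively. Take $n_k$ so large that the sum of the terms with $i<2k$ has modulus of continuity at most $1/(2k+2)!$ at $1/n_k$. Take $M_k$ in the same way for the terms with $i\le2k$. For $M_k\le N\le kM_k$ we have $S_{n_k}g_{2k}=S_Ng_{2k+1}=0$, and hence
\[
(2k)!\,e_{n_k}=g_{2k}+O(1/k),\qquad (2k+1)!\,e_N=g_{2k+1}+O(1/k).
\]
The choice $n=n_k$, $\alpha=(\frac1{2k+1},0,\dots,0)$ gives $\E_N(f)=O(\|e_N\|/k)$ on the whole block. Since $M_k\|e_{M_k}\|\to\infty$, the function $f$ is not Lipschitz and so is not exceptional.
\end{example}

\begin{example}[The lower constant depends on $f$]
For $f(x)=x^s$, $0<s<1$, take $n=1$ and $\alpha=(N^{-s},0,\dots,0)$. Then $e_N-Ae_1$ vanishes on $[0,1/N]$ and is bounded by $(2^s-1)N^{-s}$ elsewhere. Hence
\[
\limsup_{N\to\infty}\frac{\E_N(f)}{\omega(f,1/N)}\le2^s-1,
\]
and the right side tends to $0$ with $s$.
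\end{example}

\section{The ramp function and affine fractal interpolation}\label{sec:ramp}

When $\rho$ is the ramp, $S_Nf$ is the polygonal interpolant, and $f^\alpha_{1,N}$ is Barnsley's affine FIF through the points $(x_i,f(x_i))$. Now $r=2$. For $0<\beta<1$ put
\[
\Lambda_\beta(x)=|x-\beta|-\beta(1-x)-(1-\beta)x.
\]
Neither $\Lambda_\beta$ nor $x^2-x$ has a zero in $(0,1)$, whereas $e_n(1/n)=0$. So if one of these functions lies in $\cR$, it is a multiple of $e_1$. Below, $\{\cdot\}$ denotes the fractional part.

\begin{theorem}\label{thm:ramp}
Let $\rho$ be the ramp, and let $f\in C[0,1]$ be nonaffine. The following are equivalent:
\begin{enumerate}
\item[(i)] $\E_N(f)=o(\omega_2(f,1/N))$ as $N\to\infty$;
\item[(ii)] $f$ is the sum of an affine function and a multiple of either $x^2$ or $|x-\frac12|$;
\item[(iii)] $\E_N(f)=0$ for all $N\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
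Clearly (iii) implies (i). Adding an affine function to $f$ does not change any $e_N$. For $f=x^2$ we have $e_N\circ L_i=N^{-2}e_1$ for every $i$. For $f=|x-\beta|$,
\begin{equation}\label{eq:tent}
e_N\circ L_i=N^{-1}\Lambda_{\{N\beta\}}\ \text{ if }x_{i-1}<\beta<x_i,\qquad e_N\circ L_i=0\ \text{ otherwise}.
\end{equation}
When $\beta=\frac12$, each of these functions is $N^{-1}e_1$ or $0$. By Lemma~\ref{lem:basic}(iv), (ii) implies (iii).

Assume (i). Then (H) holds with $\cN=\{2,3,\dots\}$. Let $G$, $b_k$ and $t_k$ be given by Proposition~\ref{prop:blow}. Taking $M_k=\lceil1/(ht_k)\rceil$ shows that every $h>0$ is the mesh of an admissible grid. Fix a compact interval $J\subset(0,2)$ on which $G$ is not affine.

\emph{Step 1: $G$ is $C^\infty$ on $J$ outside a finite set.} Choose $h_0>0$ with $2h_0<\operatorname{dist}(J,\R\setminus(0,2))$. For some fixed $n$, uncountably many meshes in $[h_0/2,h_0]$ have an admissible grid with $\psi\in\R e_n$. Among these grids we can find a sequence with $(\theta_j,h_j)\to(\theta,h)$ and $h_j\ne h$. Put $V=\operatorname{span}\{1,x,e_n\}$.

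Fix a cell $[\theta+ih,\theta+(i+1)h]$ that meets $J$. For large $j$, the functions $g_j(x)=G(\theta_j+h_j(i+x))$ belong to $V$, and so does their limit $g(x)=G(\theta+h(i+x))$. Along a subsequence,
\[
\frac{g_j-g}{|\theta_j-\theta|+|h_j-h|}\ \longrightarrow\ q\,g'
\]
as distributions on $(0,1)$, where $q$ is a nonzero affine function. To see this, pair with a test function and move the change of variables onto the test function. The finite-dimensional space $V$ is closed, so $qg'\in V$.

If $g$ is not affine, then $V=\operatorname{span}\{1,x,g\}$. Thus $g$ solves a linear differential equation $qg'=p_0+p_1x+p_2g$, and it is $C^\infty$ away from the zero of $q$. Only finitely many cells meet $J$, which completes Step~1.

\emph{Step 2: the curved case.} Suppose that $G''(y)\ne0$ at some point near which $G$ is smooth. The residuals on admissible cells containing $y$, divided by $h^2$, tend to $\frac12G''(y)(x^2-x)$ as $h\to0$. So $x^2-x\in\cR$. It is then a multiple of $e_1$, and $f$ is quadratic.

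\emph{Step 3: the polygonal case.} Otherwise $G$ is polygonal on $J$ and has a corner at an interior point $y$ of $J$. Put $z_k=b_k+t_ky$ and $d=\min\{y,2-y\}$, so that $\operatorname{dist}(z_k,\Z)\ge dt_k$. The points $\{Mz_k\}$, $M=1,2,\dots$, move round the circle in equal steps of length between $dt_k$ and $\frac12$. They cannot jump over the arc $[\frac14,\frac34]$. Hence, for any fixed $K\ge1$, there are integers $M_k$ with
\[
K/t_k\le M_k\le(K+1/d)/t_k+2,\qquad \{M_kz_k\}\in[\tfrac14,\tfrac34].
\]
Proposition~\ref{prop:blow} gives an admissible grid of mesh at most $1/K$ in which $y$ has relative position $\beta\in[\frac14,\frac34]$ within its cell. For large $K$ this cell lies in $J$ and contains no other corner, so its residual is a nonzero multiple of $\Lambda_\beta$. Therefore $e_1=c\Lambda_\beta$ with $c\ne0$. That is, $f-c|x-\beta|$ is affine.

Finally, let $N\to\infty$ through integers with $\{N\beta\}\to1-\beta$. If $\beta$ is rational, take $N\equiv-1$ modulo its denominator. If it is irrational, use the density of its multiples modulo $1$. Since $\Omega(1/N)\le2|c|/N$, (\ref{eq:eta}) and (\ref{eq:tent}) show that $\Lambda_{1-\beta}$ lies in the closed set $\cR$. It is then a multiple of $e_1=c\Lambda_\beta$, which forces $\beta=\frac12$. This proves (ii).
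\end{proof}

Unlike Theorem~\ref{thm:main}, this theorem does not extend to all sequences of widths with ratios less than $2$. If $f$ is polygonal with corners at multiples of $1/q$, then $\E_N(f)=0$ whenever $q$ divides $N$.

\section{Conclusion}

We have determined when the fractal term of the discrete neural network $\alpha$-fractal function improves the order of uniform approximation. For $C^1$ sigmoidal functions this happens exactly when some residual $f-S_nf$ is a nonzero multiple of $x-\sigma(x)$. In that case the scaling factors cancel the shape of the activation and recover the accuracy of linear interpolation. For all other nonconstant continuous functions, the modulus of continuity is the exact order of the optimal error on infinitely many blocks of widths $[M,\lambda M]$, for every $\lambda\in(1,2)$. Salem's function shows that this fails at $\lambda=2$. For the ramp function, the only exceptions are the parabola and the centred absolute value.

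\end{document}
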